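# Overlapping Inner Blocks in DNA Storage: Capacity with a Fixed Number of Strands per Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concatenated codes for the DNA storage channel in which $M=2^{\beta L}$ binary strands of length $L$ are drawn at random and read with substitution probability $p$. We assume $\beta<1-h(2p(1-p))$, so that the reads of random strands can be clustered. Lenz, Welter and Puchinger came close to the capacity by grouping the strands into disjoint inner blocks of $K$ strands, with $K$ large. We let the blocks overlap. For linear inner codes, we determine the optimal rate for every $K$ and every positive outer redundancy. With arbitrarily small outer redundancy, the capacity is achieved if and only if $K$ reaches an explicit threshold, which never exceeds $\lceil 1/\beta\rceil$. On the erasure channel, by contrast, parity checks on a bounded number of symbols always leave a gap. We further show that the threshold is due to linearity: nonlinear inner codes on pairs of strands achieve the capacity with no outer code.

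## I. Introduction

A DNA archive consists of many short strands that are kept without order. A sequencer draws strands at random and reads them with errors. Some strands are never read, others are read several times, and no read reveals where it came from. Since the encoder cannot know which strands will be read well, it must impose constraints that link different strands. This paper asks how many strands one constraint has to link.

The noiseless version of the channel was introduced in [2]. Its capacity under substitution errors was found, for ranges of parameters, in [3], [4], and Liu and Raviv [5] settled the case in which each strand is read exactly once. Lenz, Welter and Puchinger [1] combined an index, inner codes on disjoint blocks of $K$ strands, and a maximum distance separable outer code. As $K\to\infty$, their rate tends to a limit that is close to the capacity, but strictly below it when $p>0$. Wang and Guruswami [6] achieved the capacity with low complexity, given the clusters of reads, using codes that run across all strands. Sparse-graph codes across strands were evaluated in [7], [8]. Kasai [9] analyzed codes with bounded degrees and punctured variables for the reads of one identified strand. To our knowledge, the best rate with at most $K$ strands per constraint has not been determined. Classical results suggest a loss for every finite $K$: without punctured variables, bounded check degree keeps linear codes away from capacity on the erasure and binary symmetric channels [10]–[12].

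In this work, we keep inner blocks of $K$ strands and let them overlap, as in Tanner codes [13]. Theorem 1 gives the optimal rate for linear inner codes. Its converse holds for every outer code and every decoder, and it is matched by a hard-decision decoder that treats one strand at a time. It follows that $K=\lceil1/\beta\rceil$ achieves the capacity with an outer code of rate arbitrarily close to one. For one parameter set of [1], even $K=2$ does. Theorem 2 shows that nonlinear inner codes need only $K=2$ and no outer code. All results are asymptotic in $M$ and assume condition (1) below.

Our constructions have no index. The checks that recover missing strands also put the reads in order, much as parity bits join fragments in unsourced random access [14]. We use spatial coupling [15] and adapt the shift argument of Yedla, Jian, Nguyen and Pfister [16]. The converse combines the check-counting idea of [11], [12] with a bound on shuffled reads. The nonlinear codes enforce a linear relation by fixing inner products. This device goes back to Behrend [17] and appears in closely related forms in [18], [19].

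## II. Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are binary and $h$ is the binary entropy function. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $M\to\infty$ with the other parameters fixed.

### A. Channel Model

The input is a tuple $\mathbf x=(x_1,\dots,x_M)$ of strands $x_i\in\mathbb Z_2^L$. The output consists of $N=cM$ independent *reads*. Each read is a uniformly chosen strand sent through a binary symmetric channel with crossover probability $p$. We let $d_i$ be the number of reads of strand $i$ and write $\mathbf d=(d_1,\dots,d_M)$. Any fixed number of the $d_i$ converge jointly to independent Poisson variables of mean $c$.

Throughout, $M=2^{\beta L}$, $c>0$, $0\le p<1/2$, and
$$0<\beta<1-h\big(2p(1-p)\big).\tag{1}$$
For $p\le 1/4$, this contains the range considered in [1]. A code $\mathcal C\subseteq(\mathbb Z_2^L)^M$ has rate $\log|\mathcal C|/(ML)$. Achievability refers to vanishing error probability for a uniformly chosen codeword.

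### B. Channel Capacity and Related Quantities

Let $p_c(d)=e^{-c}c^d/d!$ and $q_d=\sum_{j\ge d}p_c(j)$. Let $C_d$ be the mutual information between a uniform bit and $d$ independent noisy reads of it. By (1), $C_d\ge C_1>\beta$ for $d\ge1$. The capacity expression of [3], [4] is
$$C=\sum_{d\ge1}p_c(d)(C_d-\beta).$$
Theorem 1 with $\gamma=1$ confirms that $C$ is the capacity throughout (1).

We define the *deficit* of a strand with $d$ reads, and its partial averages, by
$$\delta_0=1,\qquad \delta_d=1-C_d+\beta\quad(d\ge1),\qquad \Delta_d=\sum_{j=0}^{d-1}p_c(j)\delta_j .$$
Informally, the code must supply $\delta_dL$ bits to locate and correct such a strand. We have $1=\delta_0\ge\delta_1\ge\dots\ge\beta$, and $\Delta_d$ increases to $1-C$.

### C. Concatenated Codes with Overlapping Blocks

An *inner code* on a block $B\subseteq[M]$ is a set $\mathcal C_B\subseteq(\mathbb Z_2^L)^B$. Take any family of inner codes on blocks of at most $K$ strands. Let $\mathcal T$ be the set of all $\mathbf x$ with $(x_i)_{i\in B}\in\mathcal C_B$ for every member of the family. A *$(K,\gamma)$-code* is a nonempty set $\mathcal C\subseteq\mathcal T$ with
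$$|\mathcal C|\ge2^{-\gamma ML}|\mathcal T|.$$
The selection of $\mathcal C$ within $\mathcal T$ is the *outer code*. It is arbitrary, and $\gamma$ bounds its redundancy. Thus $\gamma=0$ means that there is no outer code, while $\gamma=1$ allows every code. The scheme of [1] is a $(K,\gamma)$-code with disjoint blocks.

We call the inner codes *linear* if each is a coset of a $\mathbb Z_2$-linear code. We let $R_K(\gamma)$ be the supremum of the rates achievable by $(K,\gamma)$-codes with linear inner codes. Note that $K$ counts strands, so one parity check may involve up to $KL$ bits.

Our constructions start from a *pattern*: a finite list of nonempty blocks $B\subseteq[n]$, with repetitions allowed, and weights $\omega_B>0$. The pattern does not depend on $M$. We form $\lfloor M/n\rfloor$ disjoint groups of $n$ strands and place a copy of the pattern on each group. For every block $B$ and every $i\in B$, we choose a binary matrix $A_{B,i}$ with $\lceil\omega_BL\rceil$ rows and $L$ columns.

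A *check value* $\sigma_B$ is a function of the vectors $(A_{B,i}x_i)_{i\in B}$ such that each of these vectors is determined by $\sigma_B$ and the others. The main example is their sum over $\mathbb Z_2$. The code will fix every check value, so the decoder knows them.

### D. Decoding Procedure

The decoder has parameters $\epsilon>0$, $J\in\mathbb N$, and $\zeta\in(2p(1-p),1/2)$ with $\beta<1-h(\zeta)$. Such a $\zeta$ exists by (1). There are three stages.

*1) Listing.* The cluster of a read is the set of all reads within Hamming distance $\zeta L$ of it. Put $\mathcal L_0=\mathbb Z_2^L$. For $1\le d\le J$, the list $\mathcal L_d$ contains every word that has posterior probability at least $2^{-(1-C_d+\epsilon/2)L}$ given the first $d$ reads of some cluster. The posterior is computed as if these reads came from one uniform strand. There are at most $N$ clusters, so for large $M$,
$$|\mathcal L_d|\le2^{(\delta_d+\epsilon)L}\qquad(0\le d\le J).\tag{2}$$

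*2) Peeling.* A block $B\ni i$ is *resolved* for an undecoded strand $i$ if all its other strands have been decoded. Its check value then yields a value for $A_{B,i}x_i$. Suppose the blocks resolved for $i$ have total weight at least $\delta_d+2\epsilon$ for some $d\le J$. The decoder takes the least such $d$ and searches $\mathcal L_d$ for words that agree with all these values. If there is exactly one, it becomes the decision for strand $i$. This is repeated until no progress is possible.

*3) Outer decoding.* Undecoded strands are set to zero, and a high-rate code corrects the remaining wrong strands.

The first two stages take time $M2^L\operatorname{poly}(L)=M^{1+1/\beta+o(1)}$.

## III. Optimal Rates Using Overlapping Inner Blocks

Section III-A states and discusses the results. Section III-B contains four lemmas, and Section III-C completes the proofs.

### A. Main Statements and Discussion

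**Theorem 1.** *Assume (1). For every $K\ge1$ and $\gamma>0$,*
$$R_K(\gamma)=1-\sup_{d\ge1}\frac{\Delta_d-\gamma q_d^K}{1-q_d^K}.\tag{3}$$
*Every smaller rate is achievable with decoding time $M^{1+1/\beta+o(1)}$. The right-hand side is also an upper bound for $\gamma=0$.*

**Remark 1.** A parity check that involves only strands with at least $d$ reads is useless once those strands are known. If each check involves at most $K$ strands, then on average a fraction of at least $q_d^K-o(1)$ of the inner checks is of this kind. The other checks and the outer code must cover the deficit $\Delta_d$ of the weaker strands. Theorem 1 says that these are the only obstructions.

The right-hand side of (3) is Lipschitz in $\gamma$, because $q_d\le q_1<1$. Hence the optimal rate with arbitrarily small outer redundancy is
$$R_K:=\lim_{\gamma\downarrow0}R_K(\gamma)=1-\sup_{d\ge1}\frac{\Delta_d}{1-q_d^K}.$$

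**Corollary 1.A.** *Assume (1). Then $R_K=C$ if and only if*
$$(1-C)(1-q_d^K)\ge\Delta_d\quad\text{for all }d\ge1.\tag{4}$$
*This holds exactly for the integers $K\ge K^*$, where*
$$\frac1{1-C}\le K^*\le\left\lceil\frac1\beta\right\rceil .$$
*For fixed $p,\beta$ and all large $c$, we have $K^*=\lceil1/\beta\rceil$.*

*Proof.* The ratio $\Delta_d/(1-q_d^K)$ tends to $1-C$ as $d\to\infty$, which gives the equivalence. Condition (4) is monotone in $K$. For $d=1$ we have $\Delta_1=1-q_1$ and $1-q_1^K\le K(1-q_1)$, so (4) implies $K(1-C)\ge1$.

Now let $K\beta\ge1$. The function $y^{K-1}(1-(1-\beta)y)$ has derivative $y^{K-2}(K-1-K(1-\beta)y)\ge0$ on $[0,1]$. It is therefore at most $\beta$, its value at $1$. Put $T_d=1-C-\Delta_d$. Since $T_d\ge\beta q_d$ and $\Delta_d\le1-q_d$,
$$\frac{T_d}{1-C}=\frac{T_d}{T_d+\Delta_d}\ge\frac{\beta q_d}{1-(1-\beta)q_d}\ge q_d^K,$$
which is (4). Finally, $1-C\to\beta$ as $c\to\infty$, so the lower bound eventually exceeds $\lceil1/\beta\rceil-1$. ∎

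The threshold is bounded because even a perfectly read strand has deficit $\beta$. A check on well-read strands is still useful, as it helps to place them. An index removes this effect.

**Corollary 1.B.** *Assume (1). Suppose the inner codes are linear and fix at least $\beta L$ coordinates of every strand, as an explicit index does. As $\gamma\downarrow0$, the best achievable rate tends to at most*
$$(1-\beta)\,\frac{q_1-q_1^K}{1-q_1^K}.\tag{5}$$

We prove this together with the converse of Theorem 1. For $p=0$, the bound (5) is below $C=(1-\beta)q_1$ for every $K$. For general $p$, it is at most $(1-\beta)(1-1/K)$. The block size that indexed linear codes need in order to achieve capacity is therefore unbounded as $c\to\infty$.

The converse uses linearity only to count independent checks. The next theorem shows that this step has no nonlinear counterpart.

**Theorem 2.** *Assume (1). Every rate $R<C$ is achievable by $(2,0)$-codes with nonlinear inner codes. The number of blocks containing any one strand is bounded independently of $M$, and the decoding time is $M^{1+1/\beta+o(1)}$.*

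For comparison, the term $d=1$ gives $R_2\le q_1/(1+q_1)<1/2$ for linear inner codes, while $C$ can be arbitrarily close to one. Block size two is the smallest possible: a $(1,0)$-code is a product set and cannot recover an unread strand that carries data.

**Remark 2.** The group size and the number of blocks per strand depend on the gap to the optimal rate and may be very large. The codes constructed for Theorem 1 are affine spaces, so they can be encoded in polynomial time. We do not claim an efficient encoder for Theorem 2, and we do not determine $R_K(\gamma)$ at $\gamma=0$ exactly.

### B. Lemmas

The first lemma bounds the information in shuffled clusters for an arbitrary input distribution. For $d=1$, the bound is due to Liu and Raviv [5]. We give a direct proof for all $d$. Its symmetrization step is the one behind contrastive bounds on mutual information [20].

**Lemma 3.** *Fix $d\ge1$. Let $X=(X_1,\dots,X_n)$, with $n\le M$, have any distribution on $(\mathbb Z_2^L)^n$. Read each $X_i$ exactly $d$ times, and let $V=(V_1,\dots,V_n)$ list the resulting $d$-tuples of reads in uniformly random order. Then*
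$$I(X;V)\le nL(C_d-\beta)+o(ML),$$
*uniformly in $n$ and in the distribution of $X$.*

*Proof.* Assume $n\ge1$. Let $W(y|x)$ be the law of $d$ reads of $x$, and let $Q$ be its average over uniform $x$. Put $\overline W_X(y)=\frac1n\sum_iW(y|X_i)$. Bounding a sum over permutations by a sum over all maps $[n]\to[n]$ gives
$$\Pr(V=v\mid X)\le\frac{n^n}{n!}\prod_j\overline W_X(v_j)\le e^n\prod_j\overline W_X(v_j).$$

Let $m=\lceil M/L\rceil$. Given $X$, draw $U_0,\dots,U_m$ independently and uniformly from its $n$ entries, independently of $V$. Let $Y$ be a fresh output of $W(\cdot|U_0)$. Put $U=(U_1,\dots,U_m)$ and
$$\widehat W(y)=\tfrac12Q(y)+\frac1{2m}\sum_{t=1}^mW(y|U_t),\qquad S(y)=\frac1{m+1}\sum_{t=0}^mW(y|U_t).$$
The law $\widehat W$ depends only on $U$. Given $(X,U)$, both $Y$ and each $V_j$ have law $\overline W_X$. Using $\widehat W^{\otimes n}$ as a reference distribution for $V$, we get
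$$I(X;V)\le H(U)+I(X;V|U)\le mL+n\log e+n\,\mathbb E\log\frac{\overline W_X(Y)}{\widehat W(Y)}.$$

The function $S$ is symmetric in $U_0,\dots,U_m$. So $\mathbb E\log(\overline W_X(Y)/S(Y))$ is unchanged if $Y$ is generated from a uniformly chosen $U_t$, that is, from $S$. This expectation thus equals $-\mathbb E\,D(S\|\overline W_X)\le0$, where $D$ is relative entropy.

Next, $S(y)\le2\widehat W(y)+W(y|U_0)/m$ and $\widehat W\ge Q/2$. With $\iota=\log(W(Y|U_0)/Q(Y))$, it follows that
$$\mathbb E\log\frac{\overline W_X(Y)}{\widehat W(Y)}\le\mathbb E\log\frac{S(Y)}{\widehat W(Y)}\le2+\mathbb E\max\{\iota-\log m,0\}.$$
By the symmetry of the channel, $\iota$ is a sum of $L$ independent bounded terms of mean $C_d$, whatever the value of $U_0$. Since $\log m\ge\beta L-\log L$ and $C_d>\beta$, the right-hand side is at most $L(C_d-\beta)+O(\sqrt L)$. Finally, $mL=O(M)$. ∎

The next lemma builds the pattern. Given thresholds $\tau_i$, *ideal peeling* starts with no decoded strand. It repeatedly marks as decoded any strand $i$ whose resolved blocks have total weight at least $\tau_i$.

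**Lemma 4.** *Let $P(y)=\sum_{k\ge1}\rho_ky^k$ be a polynomial with $\rho_k\ge0$ and*
$$P(1)-P(q_d)\ge\Delta_d\quad\text{for all }d\ge1.\tag{6}$$
*For every $\epsilon>0$, there are $J$, $n$ and a pattern on $[n]$, divided into classes, with the following properties.*

1. *The blocks of class $k$ have at most $k$ elements and total weight at most $(1+\epsilon)\rho_kn$.*
2. *Let $D_1,\dots,D_n$ be independent Poisson variables of mean $c$. With probability at least $1-\epsilon$, ideal peeling with thresholds $\tau_i=\delta_{\min(D_i,J)}-\epsilon$ decodes all strands.*

*Proof.* **Parameters.** Choose $J\ge1$ with $q_J<\epsilon e^{-c}/2$. For $\theta\in[0,1)$, put $r_0=1$, $r_d=(1-\theta)q_d$ for $1\le d\le J$, and $r_{J+1}=0$. Define
$$\Phi_d=P(1)-P(r_d)-\sum_{j<d}\delta_j(r_j-r_{j+1}).$$
At $\theta=0$, (6) gives $\Phi_d\ge0$ for $1\le d\le J$, and $\Phi_{J+1}=P(1)-\Delta_J-\delta_Jq_J\ge-q_J$. By continuity, we can fix $\theta>0$ such that
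$$\Phi_d>-\epsilon e^{-c}/2\qquad(1\le d\le J+1).\tag{7}$$
Fix positive integers $w\ge P''(1)/\epsilon$ and $\Lambda\ge w/\epsilon$.

**The pattern.** For every $z\in\mathbb Z$, take a *section* of $u$ strands. Sections $1,\dots,\Lambda$ hold the $n=\Lambda u$ real strands. All other strands are dummies and count as decoded. *Window* $t$ consists of sections $t,\dots,t+w-1$.

Consider each of the $\Lambda+w-1$ windows that contain real strands, each $k$ with $\rho_k>0$, and each ordered $k$-tuple of strands in the window, with repetitions allowed. The real strands of the tuple, if there are any, form a block of class $k$ and weight $\rho_ku/(wu)^k$. Class $k$ has total weight at most $(\Lambda+w-1)u\rho_k$, which proves the first property.

Suppose that a fraction $y$ of a window is decoded and that $i$ is an undecoded strand in it. There are $k(ywu)^{k-1}$ tuples of length $k$ that contain $i$ once and otherwise only decoded strands. The window therefore contributes resolved weight at least $P'(y)/w$ to $i$.

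Choose $u$ so large that, with probability at least $1-\epsilon$, every real section has at least $r_du$ strands with $D_i\ge d$, for every $d\le J$. We show that peeling succeeds on this event.

**A recursion.** Let $\varphi(v)=r_d$, where $d$ is the least index in $\{0,\dots,J\}$ with $\delta_d-\epsilon\le v$. If there is no such index, let $\varphi(v)=r_{J+1}=0$. The function $\varphi$ is nondecreasing. Start with $a_z=1$ for $z\le0$ and $a_z=0$ for $z\ge1$. Repeatedly update all $z\ge1$ in parallel by
$$a_z\leftarrow\varphi(v_z),\qquad v_z=\frac1w\sum_{t=z-w+1}^{z}P'(y_t),\qquad y_t=\frac1w\sum_{z=t}^{t+w-1}a_z.$$

When ideal peeling has stopped, the decoded fraction of section $z$ is at least $a_z$ for every iterate. This follows by induction. If it holds for one iterate, then any undecoded strand in section $z$ has resolved weight at least $v_z$. Hence all strands in that section with threshold at most $v_z$ are decoded, and in a real section they form a fraction of at least $\varphi(v_z)$.

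The iterates are nondecreasing in time, nonincreasing in $z$, and take finitely many values. They converge pointwise to a fixed point, again denoted by $(a_z)$. There is a $d\in\{0,\dots,J+1\}$ with $a_z=r_d$ for all large $z$. It suffices to prove $d=0$.

**The shift argument.** Let $G$ be continuous on $[0,1]$ with slope $\delta_j-\epsilon$ on $[r_{j+1},r_j]$, for $0\le j\le J$. For $z\ge1$, the equation $a_z=\varphi(v_z)$ implies that every slope of $G$ to the right of $a_z$ exceeds $v_z$. Therefore
$$G(a_{z-1})-G(a_z)\ge v_z(a_{z-1}-a_z).$$
For $z\le0$ both sides vanish. Only finitely many terms are nonzero, and summing over $z$ gives
$$G(1)-G(r_d)\ge\sum_tP'(y_t)(y_{t-1}-y_t).$$
The increments $y_{t-1}-y_t$ lie in $[0,1/w]$ and add up to $1-r_d$. By Taylor's theorem and the choice of $w$, the right-hand side is at least
$$P(1)-P(r_d)-\tfrac\epsilon2(1-r_d).$$
The left-hand side equals $\sum_{j<d}\delta_j(r_j-r_{j+1})-\epsilon(1-r_d)$. Thus $\Phi_d\le-\frac\epsilon2(1-r_d)$. If $d\ge1$, then $1-r_d\ge e^{-c}$, which contradicts (7). ∎

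We now show that the actual decoder succeeds on almost all groups on which ideal peeling does.

**Lemma 5.** *Take a pattern from Lemma 4, and add for each strand a block of weight $3\epsilon$ that contains only this strand. Let $\mathbf x$ be uniform on $(\mathbb Z_2^L)^M$, and give the decoder the reads and the check values of $\mathbf x$. There are matrices $A_{B,i}$ such that, for any choice of the functions $\sigma_B$, listing and peeling recover all but at most $2\epsilon M$ strands with probability $1-o(1)$.*

*Proof.* Choose the matrices uniformly, independently of each other, of $\mathbf x$ and of the reads. Call strand $i$ *bad* if one of the following holds.

(a) $x_i\notin\mathcal L_d$ for some $d\le\min(d_i,J)$.

(b) For some $d\le J$, there are a word $x'\in\mathcal L_d\setminus\{x_i\}$ and a set of blocks containing $i$, of total weight at least $\delta_d+2\epsilon$, such that $A_{B,i}(x'-x_i)=0$ for all these blocks.

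For (a), assume $d_i\ge1$ and consider the first read of strand $i$. Its distance from another read of the same strand is binomial with mean $2p(1-p)L$, so it exceeds $\zeta L$ with exponentially small probability. A read of any other strand is uniform and independent of it. The probability that some such read lies within distance $\zeta L$ is at most $N2^{-(1-h(\zeta))L}=o(1)$. With probability $1-o(1)$, the cluster therefore consists exactly of the reads of $i$. By the law of large numbers, the posterior probability of $x_i$ given $d$ of its reads is at least $2^{-(1-C_d+\epsilon/2)L}$ with probability $1-o(1)$. Hence (a) has probability $o(1)$.

For (b), condition on $\mathbf x$ and the reads. A fixed $x'\ne x_i$ and a fixed set of blocks satisfy the equations with probability at most $2^{-(\delta_d+2\epsilon)L}$. There are $O(1)$ choices of $d$ and of the set. By (2), event (b) has probability $O(2^{-\epsilon L})$.

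Consider a group with no bad strand. The decoder makes no wrong decision there, because the first one would witness (b). By (a), it decodes strand $i$ once the resolved weight reaches $\delta_{\min(d_i,J)}+2\epsilon$. The added block supplies $3\epsilon$ of this weight. So the decoder recovers the whole group whenever the ideal peeling of Lemma 4 succeeds with $D_i=d_i$.

By Markov's inequality, with probability $1-o(1)$ only $o(M)$ groups contain a bad strand. The read numbers of any two groups converge jointly to independent Poisson variables. By Lemma 4 and Chebyshev's inequality, with probability $1-o(1)$ ideal peeling fails on at most a fraction $3\epsilon/2$ of the groups. Fewer than $n$ strands belong to no group. This proves the claim on average over the matrices. None of these events depends on the functions $\sigma_B$, so one fixed choice of matrices works for all of them. ∎

The last lemma replaces a sum of several terms by conditions on pairs. It is a form of the squaring trick of [18]. Put $b=\lceil\sqrt L\rceil$. For $v\in\mathbb Z_2^\ell$, let $\bar v\in\{0,\dots,2^b-1\}^{\lceil\ell/b\rceil}$ be the integer vector obtained by padding $v$ with zeros and cutting it into digits of $b$ bits.

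**Lemma 6.** *Fix $k$ and let $\ell=O(L)$. There is a function $\sigma(v_1,\dots,v_k)$ on $(\mathbb Z_2^\ell)^k$, with at most $2^{\ell+O(\sqrt L)}$ values, that determines the integer sum $\sum_i\bar v_i$. Each level set of $\sigma$ is defined by conditions that involve at most two of the $v_i$.*

*Proof.* Let $\sigma$ consist of
$$t=\sum_i\bar v_i,\qquad g_i=\langle\bar v_i,t\rangle,\qquad g_{ij}=\langle\bar v_i,\bar v_j\rangle\qquad(i,j\in[k]).$$
The vector $t$ has at most $(k2^b)^{\lceil\ell/b\rceil}=2^{\ell+O(\sqrt L)}$ values. Each of the $k+k^2$ inner products has at most $2^{O(\sqrt L)}$ values.

Fix a value $(t,(g_i),(g_{ij}))$ attained at $(v_i)$. Suppose that $(v_i')$ satisfies $\langle\bar v_i',t\rangle=g_i$ and $\langle\bar v_i',\bar v_j'\rangle=g_{ij}$ for all $i,j$. Since $t$ is now a constant, each condition involves at most two of the $v_i'$. Moreover,
$$\Big\|\sum_i\bar v_i'-t\Big\|^2=\sum_{i,j}g_{ij}-2\sum_ig_i+\|t\|^2=\Big\|\sum_i\bar v_i-t\Big\|^2=0.$$
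So $(v_i')$ has the same value of $\sigma$. Conversely, every tuple with this value satisfies the conditions. ∎

### C. Proof of Main Statements

*Proof of Theorem 1, converse.* Let $X$ be uniform on a $(K,\gamma)$-code of rate $R$, with linear inner codes and error probability $o(1)$. Let $\rho ML$ be the codimension of the affine space $\mathcal T$, so that $\rho\ge1-R-\gamma$. Among the parity checks of the inner codes, choose $\rho ML$ linearly independent ones.

Fix $d\ge1$ and let $F=\{i:d_i\ge d\}$. Each chosen check involves only strands of $F$ with probability at least $q_d^K-o(1)$. The checks for which this happens are independent constraints on $X_F$. Hence
$$H(X_F\mid\mathbf d)\le ML\big(q_d-\rho q_d^K+o(1)\big).\tag{8}$$

For $1\le j<d$, let $V^{(j)}$ list the $j$-tuples of reads of the strands with $d_i=j$, in uniformly random order. The channel output can be simulated from $\mathbf d$, $X_F$ and these lists. Since $X$ is independent of $\mathbf d$, Fano's inequality gives
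$$RML\le H(X_F\mid\mathbf d)+I\big(X;V^{(1)},\dots,V^{(d-1)}\mid\mathbf d,X_F\big)+o(ML).$$

Given $\mathbf d$ and $X$, the lists are independent, and $V^{(j)}$ depends only on the strands with $j$ reads. The mutual information is therefore at most the sum of the corresponding terms for the separate lists. Apply Lemma 3 to each term, conditionally on $(\mathbf d,X_F)$. This bounds the sum by
$$ML\sum_{j=1}^{d-1}p_c(j)(C_j-\beta)+o(ML)=ML\big(1-q_d-\Delta_d+o(1)\big).$$
Together with (8), we obtain
$$R\le1-\Delta_d-(1-R-\gamma)q_d^K+o(1).$$
Equivalently, $(1-R)(1-q_d^K)\ge\Delta_d-\gamma q_d^K-o(1)$. As $d$ was arbitrary, the upper bound follows for every $\gamma\ge0$. ∎

*Proof of Corollary 1.B.* In the preceding proof, include among the chosen checks $\beta L$ checks per strand that each fix one coordinate. Take $d=1$. Each of these checks lies in $F$ with probability $q_1-o(1)$, so the same argument gives
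$$R\le q_1-\beta q_1-(1-R-\gamma-\beta)q_1^K+o(1).$$
Solving for $R$ and letting $\gamma\downarrow0$ yields (5). ∎

*Proof of Theorem 1, achievability.* Fix $0\le\gamma'<\min(\gamma,1-C)$ and put
$$\rho=\sup_{d\ge1}\frac{\Delta_d-\gamma'}{1-q_d^K}\ge1-C-\gamma'>0.$$
For a small $\epsilon>0$, choose $k>K$ with $q_1^k\le\epsilon$. The polynomial
$$P(y)=\rho y^K+\frac{\gamma'}{1-\epsilon}\,y^k$$
satisfies $P(1)-P(q_d)\ge(\Delta_d-\gamma')+\gamma'$, which is (6). Apply Lemmas 4 and 5 with the linear check values $\sigma_B=\sum_{i\in B}A_{B,i}x_i$.

In addition, give the decoder the syndrome of $\mathbf x$ for a Reed–Solomon code of length $M$ over $\mathbb F_{2^L}$ with $\lceil4\epsilon M\rceil$ check symbols. This corrects $2\epsilon M$ wrong strands with $O(M^2)$ field operations. The decoder thus recovers a uniform $\mathbf x$ with error probability $o(1)$, within the stated time.

By averaging, there is a joint value of all checks and the syndrome for which the conditional error probability is $o(1)$. Let $\mathcal C$ be the affine space of inputs that have this value. Conditioned on the value, $\mathbf x$ is uniform on $\mathcal C$, so $\mathcal C$ has vanishing error probability.

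Take the blocks of class $K$ and the added one-strand blocks as inner blocks. They impose at most $((1+\epsilon)\rho+3\epsilon+o(1))ML$ parity checks. The blocks of class $k$ and the Reed–Solomon syndrome form the outer code. They impose at most
$$\Big(\frac{1+\epsilon}{1-\epsilon}\gamma'+4\epsilon+o(1)\Big)ML$$
checks, which is less than $\gamma ML$ for small $\epsilon$. So $\mathcal C$ is a $(K,\gamma)$-code with linear inner codes. Letting $\epsilon\downarrow0$ shows that
$$R_K(\gamma)\ge1-\rho-\gamma'=1-\sup_{d\ge1}\frac{\Delta_d-\gamma'q_d^K}{1-q_d^K}.$$
Now let $\gamma'\uparrow\min(\gamma,1-C)$. The right-hand side of (3) is continuous in $\gamma$ and equals $C$ for all $\gamma\ge1-C$, so the theorem follows. ∎

For $\gamma'=0$ there are no blocks of class $k$. Every rate below $R_K$ is therefore achieved with an outer code that is a coset of a Reed–Solomon code of rate close to one, decoded once from hard decisions.

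*Proof of Theorem 2.* We use the following fact about expander codes [21]. For every $\eta>0$, there is an $\alpha>0$ such that for all large $M$ there is a binary matrix $H$ with these properties:

- It has $M$ columns and at most $\eta M$ rows.
- Its row and column weights are bounded independently of $M$.
- Every binary vector of weight at most $\alpha M$ can be computed from its syndrome in time $O(M^2)$.

Fix $\eta$, and let $0<\epsilon\le\min(\eta,\alpha/2)$. By Corollary 1.A, the polynomial $P(y)=(1-C)y^{\lceil1/\beta\rceil}$ satisfies (6). Apply Lemmas 4 and 5, taking for $\sigma_B$ the function of Lemma 6 applied to $(A_{B,i}x_i)_{i\in B}$. This is a check value, since the integer sum and all terms but one determine the last term. For each row of $H$, also apply the function of Lemma 6 to the strands in the support of that row. Let $\Sigma(\mathbf x)$ be the collection of all these values.

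We first show that $\Sigma(\mathbf x)$ and the reads determine a uniform $\mathbf x$ with probability $1-o(1)$. By Lemma 5, we may assume that peeling leaves at most $\alpha M$ wrong strands. Fix a digit position, and let $f\in\{0,\dots,2^b-1\}^M$ be the difference modulo $2^b$ between the true and the estimated digits. It has at most $\alpha M$ nonzero entries, and the integer sums in $\Sigma(\mathbf x)$ reveal $Hf$ modulo $2^b$. The syndrome decoder finds $f_0=f\bmod2$. Then $H(f-f_0)/2$ is known modulo $2^{b-1}$, and the support of $(f-f_0)/2$ lies within that of $f$. After $b$ such steps, $f$ is known. Doing this for every digit position recovers $\mathbf x$ within the stated time.

The collection $\Sigma$ has $O(M)$ components. By Lemma 6, it takes at most $2^{sML}$ values, where
$$s=(1+\epsilon)(1-C)+3\epsilon+\eta+O(L^{-1/2})\le1-C+5\eta+o(1).$$
The level sets of $\Sigma$ with fewer than $2^{(1-s)ML-1}$ elements have total probability at most $1/2$. Hence one of the other level sets has conditional error probability at most twice the average, which is $o(1)$. Take this level set as $\mathcal C$. Its rate is at least $C-5\eta-o(1)$.

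By Lemma 6, $\mathcal C$ is exactly the solution set of conditions on single strands and on pairs of strands. It is therefore a $(2,0)$-code. Each pair lies within a group or within the support of a row of $H$, so every strand is in a bounded number of blocks. Since $\eta$ was arbitrary, the theorem follows. ∎

## IV. Numerical Results

We evaluate the formulas for the parameters of [1], namely $p=0.1$ and $\beta=1/20$. Since $1-C-\Delta_d\ge\beta q_d$, condition (4) holds automatically whenever $q_d^{K-1}\le\beta/(1-C)$. Only a few values of $d$ remain to be checked. In every column of Table I, the condition for $d=1$ determines $K^*$.

**Table I.** Rates and block sizes for $p=0.1$ and $\beta=1/20$. The first two rows are the values plotted in [1]. The last three rows give the block size needed to achieve $C$ with arbitrarily small outer redundancy.

| | $c=1$ | $c=2$ | $c=4$ | $c=6$ | $c=8$ | $c=10$ |
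|---|---|---|---|---|---|---|
| Capacity $C$ | 0.371 | 0.591 | 0.808 | 0.892 | 0.926 | 0.940 |
| Rate of [1] for $K\to\infty$ | 0.364 | 0.574 | 0.776 | 0.871 | 0.909 | 0.931 |
| Linear with index, by (5) | ≥ 3 | ≥ 4 | ≥ 8 | ≥ 17 | ≥ 41 | ≥ 96 |
| Linear, $K^*$ | 2 | 3 | 6 | 10 | 14 | 17 |
| Nonlinear | 2 | 2 | 2 | 2 | 2 | 2 |

At $c=1$, linear checks on overlapping pairs already exceed the limiting rate of [1]. At $c=2$, linear checks on pairs give $R_2\approx0.464$, while linear checks on triples and nonlinear checks on pairs both give the capacity $0.591$. By Corollary 1.A, linear blocks of $20$ strands suffice for every $c$.
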